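# Rank Inequalities for Independent Set Problems: A Short Proof of the Logarithmic Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr, Lancia and Istrail showed that the rank inequalities give a relaxation of the weighted independent set problem whose integrality gap is at most $1+\ln n$ on graphs with $n$ vertices. Their proof decomposes a fractional solution into independent sets by an iterative procedure. We prove the theorem in a few lines, with no decomposition, by integrating the rank inequalities of the level sets of the weights. The same computation bounds the gap by $1+\frac12+\dots+\frac1\alpha$, where $\alpha$ is the independence number. We show separately that this is the best bound depending on $\alpha$ alone, and that the bound in $n$ is optimal up to a constant factor.

## 1 Introduction

The weighted *Maximum Independent Set* problem (MIS) asks for a heaviest set of pairwise nonadjacent vertices in a graph. A linear programming relaxation gives an upper bound on this weight, and the ratio of the bound to the true optimum is the *integrality gap*. One natural relaxation consists of the *rank inequalities*, which allow no more fractional mass on a set of vertices than the size of its largest independent subset. This relaxation is exact when all weights are 0 or 1. Carr, Lancia and Istrail [4, Theorem 1] proved that for arbitrary weights its gap is at most $1+\ln n$. That theorem is our subject. The protein alignment results of [4] have separate proofs and are not treated here.

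The proof in [4] works on the fractional solution. It puts the coordinates over a common denominator $k$ and repeatedly subtracts $1/k$ times a maximum independent set of the remaining support. It then shows that the remaining mass decays geometrically, bounds the last iterations by a second argument, and averages over the sets produced. This is a fractional version of greedy covering, as analyzed by Lovász [12]. For solutions with all coordinates equal, the greedy argument also appears as a bound on the chromatic number [5, 8]. Greedy covering is the only earlier route to the theorem that we know. Carr and Lancia returned to the topic in [3], whose text we have not been able to consult.

We work on the weights instead. If the optimum is 1, then at most $1/t$ vertices of weight above $t$ can be pairwise nonadjacent. Integrating the resulting rank inequalities over $t$ proves the theorem. The proof uses no algorithm, induction, rationality, duality or auxiliary result.

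The ingredients are standard, and we claim only their application to this theorem. Splitting a weight function into level sets is the usual way to analyze the greedy algorithm for matroids and independence systems (Edmonds [6], Korte and Hausmann [11]). The logarithm arises as it does in the single-price bound of Guruswami et al. [9].

The proof is in Section 2. Section 3, on which it does not depend, gives examples showing that little is lost by arguing so simply. One of them also shows that the largest ratio of fractional chromatic number to Hall ratio on $n$ vertices is $\Theta(\log n)$.

## 2 The Rank Relaxation

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices and real weights $c_v$. For $H\subseteq V$, write $x(H)=\sum_{v\in H}x_v$, and let the *rank* $r(H)$ be the largest size of an independent subset of $H$. The *rank relaxation* is

$$\max\{\,c\cdot x \;:\; x\ge 0,\quad x(H)\le r(H)\ \ \forall H\subseteq V\,\}. \tag{1}$$

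We denote by $\mathrm{OPT}$ the maximum weight of an independent set, the empty set included. When $\mathrm{OPT}>0$, the integrality gap is the value of (1) divided by $\mathrm{OPT}$.

### 2.1 Level Sets and the Integrality Gap

**Theorem 1** (Carr, Lancia and Istrail [4]) *Every feasible solution $x$ of (1) satisfies $c\cdot x\le(1+\ln n)\,\mathrm{OPT}$.*

**Proof** If no weight is positive, then $c\cdot x\le0=\mathrm{OPT}$. Otherwise scale the weights so that $\mathrm{OPT}=1$. In particular, every $c_v\le1$.

For $t>0$ let $H_t=\{v: c_v>t\}$. An independent subset of $H_t$ weighs at most 1, so it has at most $1/t$ vertices. Hence $x(H_t)\le r(H_t)\le\min\{n,1/t\}$. A vertex $v$ lies in $H_t$ exactly when $t<c_v$, so it contributes $\max\{c_v,0\}\,x_v$ to the first integral in

$$c\cdot x\;\le\;\int_0^1x(H_t)\,dt\;\le\;\int_0^{1/n}n\,dt+\int_{1/n}^1\frac{dt}{t}\;=\;1+\ln n. \qquad\diamond$$

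Since ranks are integers, the proof gives slightly more. Let $\alpha=r(V)$ and $h(\alpha)=1+\frac12+\dots+\frac1\alpha$.

**Corollary 1** *Every feasible solution $x$ of (1) satisfies $c\cdot x\le h(\alpha)\,\mathrm{OPT}$.*

**Proof** In the proof above, $r(H_t)\le\min\{\alpha,\lfloor1/t\rfloor\}$. The right side counts the $k\in\{1,\dots,\alpha\}$ with $t\le1/k$, so its integral over $(0,1]$ is $h(\alpha)$. $\diamond$

This harmonic number is familiar from the finer analysis of greedy covering [8, 12]. The decomposition on which the proof in [4] rests now follows as a consequence.

**Corollary 2** *If $x$ is feasible for (1), then $x/h(\alpha)$ is a convex combination of incidence vectors of independent sets.*

**Proof** Otherwise a hyperplane strictly separates $x/h(\alpha)$ from these vectors. Its normal, suitably oriented, is a weight vector $c$ with $c\cdot x/h(\alpha)>\mathrm{OPT}$, contrary to Corollary 1. $\diamond$

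## 3 On the Strength of the Bounds

The *join* of several graphs is their disjoint union together with all edges between different parts. Each independent set of a join lies in a single part. Therefore, if each vertex in a part of independence number $k$ is given weight $1/k$, then $\mathrm{OPT}=1$. Both examples below are joins weighted in this way. The idea of joining graphs of different scales comes from Blumenthal et al. [2].

### 3.1 Ramsey Graphs and the Harmonic Number

We use the following consequence of a theorem of Erdős and Rogers [7]. For every integer $k\ge2$ and every $0<\epsilon<1$, there is a nonempty graph with no clique of size $k+1$ in which every set containing at least an $\epsilon$ fraction of the vertices contains a clique of size $k$.

**Theorem 2** *For every integer $a\ge1$, the supremum of the integrality gap of (1) over weighted graphs with independence number $a$ is $h(a)$.*

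**Proof** Corollary 1 gives the upper bound. For the lower bound, fix $0<\epsilon<1$. Let $B_1$ be a single vertex, and for $k\ge2$ let $B_k$ be the complement of the graph just described. Then $B_k$ has independence number $k$, and its subsets of smaller rank have fewer than $\epsilon|B_k|$ vertices.

The join of $B_1,\dots,B_a$ has independence number $a$. For $v\in B_k$ set

$$c_v=\frac1k,\qquad x_v=\frac1{(1+a\epsilon)\,|B_k|}.$$

Let $H$ have rank $j\ge1$. A part $B_k$ contributes at most 1 to $(1+a\epsilon)\,x(H)$ if $k\le j$, and at most $\epsilon$ if $k>j$. Thus

$$x(H)\le\frac{j+a\epsilon}{1+a\epsilon}\le j,$$

and $x$ is feasible. We have $\mathrm{OPT}=1$ and $c\cdot x=h(a)/(1+a\epsilon)$. Now let $\epsilon\to0$. $\diamond$

### 3.2 Powers of the Pentagon and the Logarithm

To control the number of vertices we take as parts the lexicographic powers of the 5-cycle. Lexicographic products were used for Ramsey graphs by Abbott [1], and for the Hall ratio by Johnson [10].

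Let $F_0$ be a single vertex. Form $F_s$ from five copies of $F_{s-1}$, indexed modulo 5, by adding all edges between copies $i$ and $i+2$ for each $i$. Then $F_s$ has $5^s$ vertices and independence number $2^s$. Put $\beta=\log_2(5/2)$, so that $\beta>1$.

**Lemma 1** *Every set $H$ of vertices of $F_s$ satisfies $|H|\le2^s\,r(H)^\beta$.*

**Proof** We use induction on $s$. The cases $s=0$ and $H=\emptyset$ are immediate. Otherwise let $H^i$ be the part of $H$ in copy $i$, and put $y_i=r(H^i)/r(H)$. Consecutive copies have no edges between them, so $y_i+y_{i+1}\le1$. By induction,

$$|H|\le2^{s-1}r(H)^\beta\sum_i y_i^\beta ,$$

and it suffices to show that $\sum_i y_i^\beta\le2$.

By symmetry assume that $p=y_0$ is the largest of the $y_i$. If $p\le1/2$, the sum is at most $5\cdot2^{-\beta}=2$. Suppose $p>1/2$. We have $y_1,y_4\le1-p$. Increase $y_2$ and $y_3$, keeping both at most $p$, until their sum is 1. Both then lie in $[1-p,p]$, so convexity gives $y_2^\beta+y_3^\beta\le p^\beta+(1-p)^\beta$. Altogether,

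$$\sum_i y_i^\beta\le2p^\beta+3(1-p)^\beta .$$

The right side is convex in $p$ and equals 2 at $p=1/2$ and at $p=1$. Hence it is at most 2 in between. $\diamond$

**Theorem 3** *For every $n\ge5$ there is a weighted graph on $n$ vertices for which the integrality gap of (1) is at least $\lfloor\log_5n\rfloor/7$.*

**Proof** For $m\ge1$ let $G_m$ be the join of $F_0,\dots,F_{m-1}$. It has fewer than $5^m$ vertices. For $v\in F_s$ set

$$c_v=2^{-s},\qquad x_v=\tfrac17\,(2/5)^s. \tag{2}$$

Then $\mathrm{OPT}=1$ and $c\cdot x=m/7$.

To check feasibility, let $H$ have rank $j\ge1$, and let $q$ be the integer with $2^{q-1}\le j<2^q$. The part $F_s$ contributes at most $2^s$ to $7x(H)$. By Lemma 1, it also contributes at most $(4/5)^sj^\beta$. Therefore

$$7x(H)\;\le\;\sum_{s=0}^{q-1}2^s+\sum_{s\ge q}(4/5)^sj^\beta\;\le\;2j+5\,(4/5)^qj^\beta\;\le\;7j,$$

where the last step uses $j^{\beta-1}\le2^{q(\beta-1)}=(5/4)^q$.

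Finally take $m=\lfloor\log_5n\rfloor$, and add isolated vertices with $c_v=x_v=0$ until there are $n$ vertices. $\diamond$

The example also bears on a question in graph coloring. The *Hall ratio* $\rho(G)$ is the maximum of $|H|/r(H)$ over nonempty $H\subseteq V$. The *fractional chromatic number* $\chi_f(G)$ is the maximum of $c(V)/\mathrm{OPT}$ over nonzero weights $c\ge0$. Dvořák, Ossona de Mendez and Wu [5, Problem 4] asked for the largest value $g(n)$ of $\chi_f(G)/\rho(G)$ on $n$ vertices, and observed that $g(n)=O(\log n)$. The best earlier lower bound known to us is $\Omega(\log n/(\log\log n)^3)$, due to Steiner [13].

**Corollary 3** *For $n\ge10$ we have $\lfloor\log_{10}n\rfloor/7\le g(n)\le1+\ln n$.*

**Proof** The vector with all coordinates $1/\rho(G)$ is feasible for (1), so Theorem 1 gives the upper bound.

For the lower bound, let $m=\lfloor\log_{10}n\rfloor$ and $K=7\cdot5^{m-1}$, and take $G_m$ with $c$ and $x$ as in (2). Each $Kx_v$ is a positive integer. Replace each vertex $v$ by a clique of $Kx_v$ copies, all of weight $c_v$, and make copies of distinct vertices adjacent exactly when the originals are. The new graph has $5^{m-1}(2^m-1)<n$ vertices.

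If $H'$ is a set of copies and $H$ is the set of their originals, then

$$|H'|\le Kx(H)\le Kr(H)=Kr(H').$$

Hence $\rho\le K$. The total weight is $Km/7$ and $\mathrm{OPT}$ is still 1, so $\chi_f\ge Km/7$. Both inequalities remain true when isolated vertices of weight 0 are added to reach $n$ vertices. $\diamond$

Theorem 3 and Corollary 3 determine the two orders of growth in $n$. We have not determined the best constant factors.
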